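# A short proof of false discovery rate control for covariate-weighted multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that each of $m$ hypotheses comes with a p-value $P_i$ and a covariate $X_i$, that the pairs are independent, and that $P_i \perp X_i$ under the null. Ignatiadis and Huber showed that independent hypothesis weighting with censoring (IHWc) then controls the false discovery rate (FDR) in finite samples. We derive their theorem from one inequality: whenever a null hypothesis is rejected, its probability of rejection given the remaining data is at most its realized threshold. The proof needs no leave-one-out identity, no conditioning on the censoring events and no earlier result on the FDR. It also covers weights for which the leave-one-out identity is false.

## 1. Introduction

### 1.1. Motivation

The Benjamini-Hochberg (BH) procedure [2] remains valid when hypotheses are prioritized by fixed weights [6]. Independent hypothesis weighting [10] learns these weights from the data, using covariates. For a censored variant, IHWc, Ignatiadis and Huber proved FDR control with an arbitrary learning algorithm [8, Theorem 2]; see also [9]. Their argument, adapted from Li and Barber [12], handles the random denominator of the false discovery proportion by showing that it is unchanged when a rejected p-value is set to zero.

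Here we give a proof that does without this invariance. Let $\delta_i$ indicate the rejection of a null hypothesis $H_i$, and let $\pi_i$ be its probability of rejection given everything except $P_i$. With $W_i$ the weight of $H_i$ and $R$ the number of discoveries, we show that

$$\frac{\delta_i}{R\vee 1}\le \frac{\alpha W_i}{m}\cdot\frac{\delta_i}{\pi_i}.$$

The last factor is an indicator divided by its own conditional probability, so its conditional mean is at most one. The theorem follows because the weights sum to $m$.

### 1.2. Outline

Sections 2 and 3 describe the procedure and the distributional setting. Section 4 contains our only lemma and the statements of the results. Section 5 compares the argument with earlier ones, and Section 6 completes the proofs. The whole proof of the main theorem consists of Lemma 1 and Section 6.1.

## 2. Multiple testing background

We test $H_1,\dots,H_m$ using p-values $P_1,\dots,P_m\in[0,1]$. The true nulls are indexed by $\mathscr H_0$. Write $\delta_i=\mathbf 1_{\{H_i\text{ rejected}\}}$ and $R=\sum_{i=1}^m\delta_i$, so that

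$$\mathrm{FDR}=\sum_{i\in\mathscr H_0}\mathbb E\left[\frac{\delta_i}{R\vee1}\right].$$

Both of our results concern the following testing step.

> **Algorithm 1: The censored weighted BH procedure**
>
> *Input:* a level $\alpha\in(0,1)$, a cutoff $\tau\in(0,1]$, the p-values, and weights $W_1,\dots,W_m\in[0,\infty)$.
>
> 1. For $k=0,\dots,m$, let $N(k)=\#\{j : P_j\le(\alpha W_jk/m)\wedge\tau\}$.
> 2. Let $\hat k=\max\{k : N(k)\ge k\}$ and $T_j=(\alpha W_j\hat k/m)\wedge\tau$.
> 3. Reject each $H_j$ with $P_j\le T_j$.

Since $R=N(\hat k)\ge\hat k$, the thresholds satisfy

$$T_i\le\frac{\alpha W_iR}{m}.\tag{1}$$

## 3. Data-driven hypothesis weighting

Let $\mathbf X=(X_1,\dots,X_m)$ be covariates with values in a space $\mathcal X$. Let $U$ denote all external randomness, which is independent of the data. It includes the split into folds and any randomization used in learning. All maps are taken to be measurable.

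> **Algorithm 2: IHWc [8]**
>
> *Input:* $\alpha,\tau\in(0,1)$, the p-values and the covariates.
>
> 1. Use $U$ to partition $\{1,\dots,m\}$ into folds $I_1,\dots,I_K$.
> 2. For each fold $I_l$, learn a function $g_l:\mathcal X\to[0,1]$ from $\mathbf X$, $U$ and the censored p-values $P_j\mathbf 1_{\{P_j>\tau\}}$, $j\notin I_l$.
> 3. For $i\in I_l$, put $W_i=|I_l|\,g_l(X_i)/\sum_{j\in I_l}g_l(X_j)$, or $W_i=1$ if the denominator vanishes.
> 4. Run Algorithm 1 with these weights and the uncensored p-values.

In [8], $g_l$ solves an optimization problem under a fitted two-groups model. We allow any learner.

Write $Z_i=((P_j)_{j\ne i},\mathbf X,U)$ for all inputs other than $P_i$. By construction, the weights have three properties:

- **Censoring:** changing a p-value within $[0,\tau]$ changes no weight.
- **Splitting:** $W_i$ is a function of $Z_i$.
- **Budget:** $W_i\ge0$ and $\sum_{i=1}^mW_i=m$.

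The distributional setting is that of [8].

**Assumption 1.** *The pairs $(P_i,X_i)$, $1\le i\le m$, are mutually independent. For each $i\in\mathscr H_0$, $P_i$ is independent of $X_i$ and superuniform, that is, $\mathbb P[P_i\le t]\le t$ for all $t\in[0,1]$.*

## 4. Finite sample results

We need one deterministic fact about the procedure.

**Lemma 1.** *Suppose that IHWc rejects $H_i$ with threshold $T_i$. If $P_i$ is replaced by any $q>T_i$ while $Z_i$ is held fixed, then $H_i$ is no longer rejected.*

*Proof.* A value $q>\tau$ is never rejected. Otherwise $P_i\le T_i<q\le\tau$, so by censoring the weights are unchanged. With the weights fixed, raising a p-value cannot increase any count $N(k)$, and so cannot increase $\hat k$. The new threshold is therefore at most $T_i<q$. □

### 4.1. IHWc controls the FDR

**Theorem 1** (Ignatiadis and Huber [8, Theorem 2]). *Under Assumption 1, for all $\alpha,\tau\in(0,1)$ and every learner,*

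$$\mathrm{FDR}_{\mathrm{IHWc}}\le\frac{\alpha}{m}\sum_{i\in\mathscr H_0}\mathbb E[W_i]\le\alpha.$$

*Proof.* The argument is given in Section 6.1. □

### 4.2. Weights that are monotone below the cutoff

The same proof allows the weights to react to p-values below $\tau$, as long as they do so monotonically.

**Theorem 2.** *Let $\tau\in(0,1]$, and let $W_1,\dots,W_m\in[0,\infty)$ be functions of the p-values, $\mathbf X$ and $U$. Suppose that for each $i\in\mathscr H_0$:*

1. *$P_i$ is superuniform and independent of $Z_i$;*
2. *$W_i$ is a function of $Z_i$;*
3. *for fixed $Z_i$, every $W_j$ is nonincreasing in $P_i$ on $[0,\tau]$.*

*Then Algorithm 1 satisfies $\mathrm{FDR}\le\frac{\alpha}{m}\sum_{i\in\mathscr H_0}\mathbb E[W_i]$.*

*Proof.* The argument is given in Section 6.2. □

Condition 1 permits arbitrary dependence among the alternatives. Taking $\tau=1$, with weights that depend only on $\mathbf X$ and sum to $m$, recovers [8, Theorem 1].

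## 5. Connection to earlier proofs

### 5.1. Connection to leave-one-out arguments

The proof in [8] has three stages:

- **(a)** It introduces the number $k_i$ of discoveries made after setting $P_i$ to zero, and proves that $k_i=\hat k$ whenever $H_i$ is rejected.
- **(b)** Following [12], it conditions on the weights and the censoring indicators. This produces factors $\mathbf 1_{\{P_i\le\tau\}}/\mathbb P[P_i\le\tau]$.
- **(c)** It removes these factors with a separate independence lemma.

Stage (a) is the standard leave-one-out device for the BH procedure [1, 3, 5, 15]. One can bypass (b) and (c) by conditioning directly on $Z_i$, but the shortened proof still rests on the identity in (a).

That identity consists of two inequalities. The first, $k_i\ge\hat k$, is plain monotonicity. The second, $k_i\le\hat k$, says that lowering a rejected p-value creates no further discoveries. It is proved by matching the counts of the two runs at every $k\ge\hat k$ and invoking the maximality of $\hat k$.

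Our proof uses only monotonicity, and it applies even where the second inequality is false. For example, take $m=2$, $\tau=1$, $W_1=1$ and $W_2=1-P_1$, as Theorem 2 allows. At $(P_1,P_2)=(\alpha/2,\alpha)$ only $H_1$ is rejected, whereas at $(0,\alpha)$ both hypotheses are. Thus $\hat k=1$ but $k_1=2$.

The other familiar route to the BH theorem uses a reverse martingale and optional stopping [14]. We need neither.

### 5.2. Connection to dependency control

The closest earlier argument is that of Blanchard and Roquain [4, Lemma 3.2(i) and Proposition 3.3]; see also the superuniformity lemma of [13]. They show that

$$\mathbb E\left[\frac{\mathbf 1_{\{P\le c\,h(P)\}}}{h(P)}\right]\le c$$

for superuniform $P$, nonincreasing $h\ge0$ and $c>0$. Their proof compares the supremum of the set $\{p : p\le c\,h(p)\}$ with the infimum of $h$ on that set. The idea of fixing the other p-values and relying on monotonicity comes from this work, and Lemma 1 is the counterpart of their comparison.

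Their Proposition 3.3 assumes that $R$ is nonincreasing in each null p-value. This can fail for IHWc, because moving $P_i$ above $\tau$ may redistribute the weights in the other folds. Lemma 1 shows that the failure is harmless, since it occurs only where $H_i$ cannot be rejected. Having noticed this, one could also apply their lemma to $h(p)=\hat k(p)\mathbf 1_{\{p\le\tau\}}$, where $\hat k(p)$ is the value of $\hat k$ at $P_i=p$. Dividing by the rejection probability instead makes that lemma and its extremal values unnecessary.

### 5.3. Connection to e-values

The ratio $\delta_i/\pi_i$ is an inverse probability weight in the sense of Horvitz and Thompson [7]. It has mean at most one, so it is an e-value, and our final summation parallels the proof of Wang and Ramdas for the e-BH procedure [16].

Ignatiadis, Wang and Ramdas prove FDR control for monotone leave-one-out weights whose budget holds in expectation [11, Theorem 3.4]. The case $\tau=1$ of Theorem 2 is essentially contained in their result. Their Appendix A gives further guarantees for censored and non-monotone weights. We have not examined the proofs in that appendix, so the comparison in Section 5.1 is with [8] and with the leave-one-out method in general.

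## 6. Main proofs

### 6.1. Theorem 1: IHWc controls the FDR

*Proof.* Fix $i\in\mathscr H_0$. The p-value $P_i$ is independent of $X_i$, and the pair $(P_i,X_i)$ is independent of all other inputs. Hence $P_i$ is independent of $Z_i$.

Let $\mu_i$ be the law of $P_i$. Let $A_i\subset[0,1]$ be the set of values of the $i$-th p-value at which $H_i$ is rejected; this set is determined by $Z_i$. By independence,

$$\pi_i:=\mu_i(A_i)=\mathbb E[\delta_i\mid Z_i].$$

At any outcome where $H_i$ is rejected, Lemma 1 gives $A_i\subset[0,T_i]$. Superuniformity and (1) then give, at that outcome,

$$\pi_i\le\mu_i([0,T_i])\le T_i\le\frac{\alpha W_iR}{m}.\tag{2}$$

On $\{\pi_i=0\}$ we have $\delta_i=0$ almost surely, and we read $\delta_i/\pi_i$ as $0$ there. Therefore

$$\mathrm{FDR}
=\sum_{i\in\mathscr H_0}\mathbb E\left[\frac{\delta_i}{R\vee1}\right]
\le\frac{\alpha}{m}\sum_{i\in\mathscr H_0}\mathbb E\left[W_i\,\frac{\delta_i}{\pi_i}\right]
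\le\frac{\alpha}{m}\sum_{i\in\mathscr H_0}\mathbb E[W_i]
\le\alpha.\tag{3}$$

The first inequality is (2). The second holds because $W_i$ is a function of $Z_i$, by splitting, and $\mathbb E[\delta_i/\pi_i\mid Z_i]\le1$. The third is the budget. □

### 6.2. Theorem 2: Weights that are monotone below the cutoff

*Proof.* Let $i\in\mathscr H_0$. By condition 3, raising $P_i$ to $q\le\tau$ increases no weight. It therefore increases no count $N(k)$, and so increases neither $\hat k$ nor $T_i$. Values $q>\tau$ are never rejected, so the conclusion of Lemma 1 holds for $i$.

Conditions 1 and 2 supply the independence, superuniformity and splitting used in Section 6.1. That argument thus gives (3) without its last inequality, which is the claim. □
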